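\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{A Short Competitive Analysis of the Batch Auction for Cloud Containers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The batch auction of Ma, Zhou and Li sells cloud containers at prices that grow exponentially with load. Its main theorem asserts a competitive ratio $k$, where $k-1=\ln(k\varpi)$, assuming small demands and a resource occupation rate $\sigma$ close to $1$. Here $\varpi$ is the spread of unit valuations divided by $\sigma$. We prove this ratio for small demands and $\sigma\ge 1-1/k^2$ with a telescoping sum and one use of convexity. The proof needs no linear program, no user utilities and no comparison with an optimal schedule. If the capacity test never lowers a user's utility, as the original analysis presumes, a few more lines give the ratio $k$ for small demands whenever $\sigma\ge1/2$, and for every $\sigma$ when there are at most three resource types. Some restriction is necessary. For one resource type, our bound is the exact worst-case ratio in the small-demand limit, and it exceeds $k$ at, for example, $\sigma=0.9$ and $k=5$.
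\end{abstract}

\section{Introduction}

A cloud job often runs as a group of containers that depend on one another and share a deadline. A provider that receives such jobs over time must choose which to serve, when to run them and what to charge. Ma, Zhou and Li \cite{MZL} proposed an auction, $A_{batch}$, that collects bids into batches and prices each resource in each time slot by an exponential function of its load.

Let $D_r$ and $F_r$ be the largest and smallest valuations per unit of resource $r$, and let $\sigma$ be the resource occupation rate that the auction attains. The main theorem of \cite{MZL}, Theorem~5 there, states that $A_{batch}$ is $k$-competitive in social welfare, where $k>1$ solves
\begin{equation}\label{eq:k}
k-1=\ln(k\varpi),\qquad \varpi=\max_r\frac{D_r}{\sigma F_r}.
\end{equation}
It also states that this $k$ is the best coefficient for the bound derived there. The paper takes $\sigma$ to be close to $1$ and treats demands as infinitesimal. Its proof passes through an exponential-size linear program, the dual program, two allocation--price relations and five lemmas.

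We give a shorter proof, with two conclusions. \textbf{\emph{First}}, $A_{batch}$ is $k$-competitive for small demands whenever $\sigma\ge1-1/k^2$ (Theorem~\ref{thm:main}). For fixed $D_r$ and $F_r$, this covers every $\sigma$ close enough to $1$. The idea is that a high average load forces a high average price, and prices rise only when revenue is collected. That revenue already amounts to a $1/k$ fraction of what the entire resource pool could be worth, except when $\varpi\le k$, where the claim is immediate. \textbf{\emph{Second}}, the analysis in \cite{MZL} presumes that the capacity test never denies a user a better schedule. Under that premise, the same estimates give the ratio $k$ for small demands whenever $\sigma\ge1/2$ or there are at most three resource types (Theorem~\ref{thm:unblocked}). In both results, demands need only lie below a positive threshold.

We do not prove the ratio $k$ for all $\sigma$ with no further premise, because that statement is false. For one resource type, the bound behind Theorem~\ref{thm:main} is exact in the small-demand limit (Theorem~\ref{thm:tight}). In that setting our argument therefore yields the ratio $k$ for every pair $(\sigma,\varpi)$ for which it is true. We study welfare only: bids are taken as true values, and the separate claims of \cite{MZL} on truthfulness and running time are not addressed.

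Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:model} and Sec.~\ref{sec:alg} recall the model and the auction. Sec.~\ref{sec:analysis} contains the whole proof, Sec.~\ref{sec:worst} gives worst-case instances, and Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Awerbuch \emph{et al.} \cite{AAP} used exponential prices for online admission control, and Buchbinder and Naor \cite{BN} developed the primal-dual view of such algorithms. Huang and Kim \cite{HK} applied that view to posted prices with production costs, and Zhou \emph{et al.} \cite{ZLWH} applied it to cloud jobs with deadlines. The analysis in \cite{MZL} belongs to this line. Niazadeh and Udwani \cite{NU} survey current dual-fitting and LP-free methods.

Direct arguments are also known. Zhou, Chakrabarty and Lukose \cite{ZCL} analyze the online knapsack problem with small items. Zhang, Li and Wu \cite{ZLW} compare the area under a price curve with the final price, and extend their own price functions to several resources and slots. These are the closest precedents for our proof, and the telescoping sum in Lemma~\ref{lem:price} is the familiar area estimate. Theorem~\ref{thm:unblocked} also uses the standard split of welfare into utility and revenue, as in Feldman \emph{et al.} \cite{FGL} and Eden \emph{et al.} \cite{EFFS}. Our addition is to apply convexity across slots to the occupation rate, and to separate the cases $\varpi\le k$ and $\varpi>k$. For high occupation, this removes the need for utilities or any other dual certificate.

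Sun \emph{et al.} \cite{Sun} study knapsacks with departures and show that the best ratio depends logarithmically on the spread of job durations. Our first worst-case instance exploits the same difficulty, namely that one full slot can exclude a long job. Their model has no occupation guarantee. To our knowledge, the exact ratio of $A_{batch}$ under such a guarantee has not been determined before.

\section{The Auction Model}\label{sec:model}

There are $T$ time slots and $R$ resource types. Type $r$ has capacity $C_r$ in each slot. User $i$ arrives at time $t_i$ and bids $B_i>0$ for a job with deadline $d_i$. Container $m$ of the job needs $h_{im}^r$ units of resource $r$ in each of $N_{im}$ slots. Bids are decided every $\theta$ slots.

A \emph{schedule} gives each container its $N_{im}$ slots within $[\theta\lceil t_i/\theta\rceil,d_i]$ and respects the job's dependence graph. Let $\Gamma_i$ be the set of schedules of job $i$, and let $f_{ir}^S(t)$ be the amount of resource $r$ that $S\in\Gamma_i$ uses in slot $t$. The only property of schedules that our upper bounds use is that the \emph{volume}
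\[
H_{ir}=\sum_t f_{ir}^S(t)=\sum_m N_{im}h_{im}^r
\]
does not depend on $S$.

An allocation accepts some jobs and schedules them within all capacities. Its welfare is the sum of the accepted bids. We write $\OPT$ for the largest welfare and $\ALG$ for the welfare of the auction. The load that the auction has placed on resource $r$ in slot $t$ is $w_r(t)$.

The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] \emph{Unit values.} $F_rH_{ir}\le B_i\le D_rH_{ir}$ for all $i,r$, where $0<F_r\le D_r$.
\item[(A2)] \emph{Occupation.} At the end of the run, $\sum_t w_r(t)\ge\sigma C_rT$ for all $r$, where $0<\sigma\le1$.
\item[(A3)] \emph{Demand size.} $f_{ir}^S(t)\le\varepsilon C_r$ for all $i,S,r,t$.
\end{itemize}
In \cite{MZL}, the constants $F_r,D_r,\sigma$ are the tightest ones for which (A1) and (A2) hold, and the differential step amounts to letting $\varepsilon\to0$. As there, the prices depend on $\sigma$, so (A2) is a condition on the run made with that parameter. We assume $\varpi>1$, which is exactly when \eqref{eq:k} has a root $k>1$. That root is unique.

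\begin{table}[t]
\centering
\caption{Notation for the analysis}
\begin{tabular}{|c|l|}
\hline
$\alpha_r$ & $\ln\bigl(kD_r/(\sigma F_r)\bigr)$\\ \hline
$\alpha$ & $\max_r\alpha_r=k-1$\\ \hline
$\lambda$ & $e^{\alpha\varepsilon}$, the loss due to finite demands\\ \hline
$P_r$ & revenue collected for resource $r$\\ \hline
$U$ & total utility of the users\\ \hline
$K_r^0,\ K_r$ & initial and final values of $C_r\sum_t\kappa_r(t)$\\ \hline
\end{tabular}
\end{table}

\section{The Batch Auction Algorithm}\label{sec:alg}

Put $\alpha_r=\ln\frac{kD_r}{\sigma F_r}>0$ and $\alpha=\max_r\alpha_r$. By \eqref{eq:k},
\[
\alpha=k-1,\qquad e^\alpha=k\varpi.
\]
The unit price of resource $r$ in slot $t$ is
\[
\kappa_r(t)=\frac{\sigma F_r}{k}\,e^{\alpha_rw_r(t)/C_r},
\]
and the cost of a schedule is $\cost_i(S)=\sum_{r,t}f_{ir}^S(t)\kappa_r(t)$. A schedule \emph{fits} if adding it to the current loads exceeds no capacity. Algorithm~\ref{alg:batch} restates the auction.

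\begin{algorithm}[t]
\caption{The auction $A_{batch}$ of \cite{MZL}}
\label{alg:batch}
\begin{algorithmic}[1]
\STATE Set all loads to $0$.
\FOR{each batch, while it has an undecided user}
\STATE For each undecided user $i$ of the batch, find a cheapest fitting schedule $S_i$. Reject users who have none.
\STATE Among those left, take $i$ maximizing $B_i/\cost_i(S_i)$.
\STATE If $B_i>\cost_i(S_i)$, accept $i$, charge $\cost_i(S_i)$, and update loads and prices. Otherwise reject $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $u_i$ be the bid minus the payment if $i$ is accepted, and $0$ otherwise. Let $U=\sum_iu_i$, and let $P_r$ be the part of all payments that is charged for resource $r$. Then
\begin{equation}\label{eq:split}
\ALG=U+\sum_rP_r,\qquad U\ge0,\quad P_r\ge0.
\end{equation}

\begin{Definition}\label{def:unblocked}
A run is \emph{unblocked} if, at the prices in force when user $i$ is decided, $u_i\ge B_i-\cost_i(S)$ for every $S\in\Gamma_i$, whether or not $S$ fits.
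\end{Definition}

This is Eq.~(5) of \cite{MZL}, on which dual feasibility rests in that paper. It is not automatic, since the scheduler considers only schedules that fit. Theorem~\ref{thm:main} does not need it.

Put $\lambda=e^{\alpha\varepsilon}$. A sufficient condition for a run to be unblocked is that $\lambda B_i\le D_rf_{ir}^S(t)$ whenever $f_{ir}^S(t)>0$. Indeed, a schedule that does not fit uses some pair $(r,t)$ with $w_r(t)>(1-\varepsilon)C_r$. There $\kappa_r(t)>D_r/\lambda$, so the schedule costs more than $B_i$.

\section{Analysis of the Auction}\label{sec:analysis}

\begin{Definition}\label{def:small}
The auction is \emph{$k$-competitive for small demands} if $\OPT\le\lambda k\,\ALG$ for every $\varepsilon$, and $\OPT\le k\,\ALG$ once $\varepsilon$ is below a positive threshold that depends only on $\sigma$ and $\varpi$.
\end{Definition}

Since $\lambda\to1$ as $\varepsilon\to0$, it is enough to bound $\OPT/\ALG$ either by $k$, or by $\lambda$ times a constant that is smaller than $k$ and depends only on $\sigma$ and $\varpi$.

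\subsection{Volume and Revenue}

The quantity $C_r\sum_t\kappa_r(t)$ is the price of the whole supply of resource $r$. It starts at $K_r^0=\sigma F_rC_rT/k$. Let $K_r$ be its final value.

\begin{Lemma}\label{lem:volume}
For each $r$, $\ \OPT\le e^{\alpha_r}K_r^0$ and $\ALG\ge kK_r^0$.
\end{Lemma}
\begin{proof}
Any allocation has volume at most $C_rT$, and that of the auction has volume at least $\sigma C_rT$. By (A1), $\OPT\le D_rC_rT$ and $\ALG\ge\sigma F_rC_rT$.
\end{proof}

\begin{Lemma}\label{lem:price}
For each $r$,
\[
\lambda\alpha_rP_r\ge K_r-K_r^0
\quad\text{and}\quad
K_r\ge e^{\sigma\alpha_r}K_r^0.
\]
\end{Lemma}
\begin{proof}
Selling $f$ units in one slot at unit price $\kappa$ earns $f\kappa$. With $x=\alpha_rf/C_r\le\alpha\varepsilon$, the sale raises the price of the whole supply by
\[
C_r\kappa(e^x-1)\le C_r\kappa\,xe^x\le\lambda\alpha_rf\kappa.
\]
Summing over sales gives the first inequality. The second follows from convexity and (A2):
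\[
\frac{K_r}{K_r^0}=\frac1T\sum_te^{\alpha_rw_r(t)/C_r}\ge e^{\sigma\alpha_r}.\qedhere
\]
\end{proof}

\subsection{Competitive Ratio}

\begin{Theorem}\label{thm:main}
Under (A1)--(A3),
\begin{equation}\label{eq:main}
\frac{\OPT}{\ALG}\le\min\{\varpi,\lambda\gamma\},
\qquad\gamma=\frac{\alpha e^\alpha}{e^{\sigma\alpha}-1}.
\end{equation}
If $\sigma\ge1-1/k^2$, then $A_{batch}$ is $k$-competitive for small demands.
\end{Theorem}
\begin{proof}
Choose $r$ with $\alpha_r=\alpha$. Lemma~\ref{lem:volume} gives $\OPT\le e^\alpha K_r^0$ and $\ALG\ge kK_r^0$. Lemma~\ref{lem:price} gives
\[
\ALG\ge P_r\ge\frac{e^{\sigma\alpha}-1}{\lambda\alpha}K_r^0.
\]
Dividing proves \eqref{eq:main}. If $\varpi\le k$, we are done. Otherwise $e^{-\alpha}<1/k^2$, and $1-\sigma\le1/k^2$ gives
\[
\frac\alpha\gamma=e^{-(1-\sigma)\alpha}-e^{-\alpha}
>1-\frac{\alpha}{k^2}-\frac1{k^2}=\frac\alpha k.
\]
Hence $\gamma<k$.
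\end{proof}

The proof uses neither the order of decisions nor the fact that the chosen schedules are cheapest. For unblocked runs, much less occupation suffices. The case $R\le3$ below includes the CPU, RAM and disk setting simulated in \cite{MZL}.

\begin{Theorem}\label{thm:unblocked}
Assume (A1)--(A3), and suppose that $\sigma\ge1/2$ or $R\le3$. On unblocked runs, $A_{batch}$ is $k$-competitive for small demands.
\end{Theorem}
\begin{proof}
By \eqref{eq:main} we may assume $\varpi>k$, that is, $e^{\alpha/2}>k$. Prices never fall, so each bid $B_i$ in an optimal allocation is at most $u_i$ plus the cost of its schedule at the final prices. These schedules respect the capacities, so
\begin{equation}\label{eq:utility}
\OPT\le U+\sum_rK_r.
\end{equation}

Suppose $\sigma\ge1/2$. Lemma~\ref{lem:price} gives $\lambda\alpha_rP_r\ge(1-e^{-\sigma\alpha_r})K_r$. The function $x/(1-e^{-\sigma x})$ is increasing and at least $1$ for $x>0$. Thus \eqref{eq:split} and \eqref{eq:utility} give
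\[
\frac{\OPT}{\ALG}\le\lambda\,\frac{\alpha}{1-e^{-\sigma\alpha}},
\quad\text{and}\quad
\frac{\alpha}{1-e^{-\sigma\alpha}}<\frac{\alpha}{1-1/k}=k.
\]

Suppose $R\le3$. Since $e^{x/2}\le1+x$ on $[0,2]$, we have $\alpha>2$ and $k>3$. The two lemmas give $K_r\le\lambda\alpha P_r+\ALG/k$. Thus \eqref{eq:split} and \eqref{eq:utility} give $\OPT\le\lambda(\alpha+3/k)\ALG$, and $\alpha+3/k<k$.
\end{proof}

\subsection{Setting the Coefficient $k$}

If a general coefficient $c>1$ replaces $k$ in the prices, the bound stated in \cite{MZL} is $g(c)=\frac{c}{c-1}\ln(c\varpi)$. The remaining assertion of the main theorem is that $g$ is minimized at $k$, with value $k$. This follows from $\ln x\ge1-1/x$:
\[
\ln(c\varpi)=k-1+\ln\frac ck\ge k\,\frac{c-1}{c},
\]
with equality exactly when $c=k$.

The derivation of $g(c)$ in \cite{MZL} uses an unblocked run, the condition $\ln(c\varpi)\ge1$, and the inequality
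\begin{equation}\label{eq:premise}
\OPT\ge\sigma T\sum_rF_rC_r.
\end{equation}
Under these premises our estimates recover $g(c)$ too, for any $R$ and without (A2). Define $\alpha_r,\alpha,\lambda,K_r^0$ with $c$ in place of $k$. Then \eqref{eq:premise} reads $\sum_rK_r^0\le\OPT/c$. The first inequality of Lemma~\ref{lem:price}, together with \eqref{eq:split} and \eqref{eq:utility}, gives
\[
\OPT\le\lambda\alpha\,\ALG+\OPT/c,
\]
that is, $\OPT\le\lambda g(c)\ALG$. However, \eqref{eq:premise} counts each bid once per resource type and can fail when there are several types. Theorems~\ref{thm:main} and~\ref{thm:unblocked} do not use it.

\section{Worst-Case Performance}\label{sec:worst}

This section shows why the theorems carry restrictions. It is not needed for their proofs. In each instance $\theta=1$, all capacities are $1$, and every job has one container that must run in every slot from its arrival to its deadline. The \emph{unit value} of a job is its bid divided by its volume. The extreme unit values are exactly $F_r$ and $D_r$, and the occupation rate is exactly $\sigma$, as in the definitions of \cite{MZL}.

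\subsection{The Exact Ratio for One Resource}

\begin{Theorem}\label{thm:tight}
Let $R=1$, $0<\sigma<1$ and $0<F\le D$. For all $\varepsilon,\delta>0$, there is an instance satisfying (A1)--(A3) on which $\OPT/\ALG\ge\min\{\varpi,\gamma\}-\delta$.
\end{Theorem}
\begin{proof}
The price at load $w$ is $p(w)=De^{\alpha(w-1)}$, and $\int_0^\sigma p(w)\,dw=D/\gamma$. Put
\[
v=\max\{\sigma F,\,D/\gamma\}=D/\min\{\varpi,\gamma\}.
\]
Then $\sigma F\le v\le\sigma D$. Fix an integer $n\ge1/\varepsilon$, let $b=\lceil n/(1-\sigma)\rceil\ge2$, and take $T$ large. There are three groups of jobs.

(i) At time $1$, there arrive $n$ jobs with demand $1/n$ in slots $1,\dots,b$ and unit value $D$. Each fits and sees a price below $D$. All are accepted, and these slots become full.

(ii) At time $b$, there arrive $n+1$ jobs with demand $1/n$ in slots $b,\dots,T$. One has unit value $F$ and the others have unit value $D$. None fits in slot $b$, so all are rejected.

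(iii) At each time $j=b+1,\dots,T-n+1$, there arrives one job with demand $\sigma/n$ in slots $j,\dots,j+n-1$ and bid $v$. Its volume is $\sigma$, so its unit value lies in $[F,D]$. For $0\le s<n$, slot $j+s$ holds at most $n-1-s$ earlier jobs, all from this group. Hence the job fits, and it costs at most
\[
\frac\sigma n\sum_{s=0}^{n-1}p\Bigl(\frac{s\sigma}{n}\Bigr)<\int_0^\sigma p(w)\,dw\le v.
\]
It is therefore accepted.

The accepted volume is $b+\sigma(T-n+1-b)\ge\sigma T$. To make it exactly $\sigma T$, delete jobs from the end of group (iii), and scale down the demand and bid of the last remaining job by a common factor. This changes no decision on the remaining jobs.

Now $\ALG\le bD+vT$, whereas the $n$ valuable jobs of group (ii) show that $\OPT\ge D(T-b+1)$. The quotient of these two bounds tends to $D/v$ as $T\to\infty$.
\end{proof}

For $R=1$ and $\sigma<1$, the worst-case ratio thus tends to exactly $\min\{\varpi,\gamma\}$ as $\varepsilon\to0$. The case $\sigma=1$ is covered by Theorem~\ref{thm:main}.

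For example, take $\sigma=0.9$ and $D/F=0.18e^4\approx9.83$. Then $k=5$, but $\min\{\varpi,\gamma\}>6.1$. More generally, if $\varpi>k$ and $\sigma\le1-1/(k-1)^2$, then
\[
\frac\alpha\gamma<e^{-1/\alpha}<\frac{1}{1+1/\alpha}=\frac\alpha k,
\]
so the ratio exceeds $k$. The threshold $1-1/k^2$ of Theorem~\ref{thm:main} therefore cannot be lowered to $1-1/(k-1)^2$, and Theorem~\ref{thm:unblocked} needs the run to be unblocked.

\subsection{Many Resources and Low Occupation}

The condition ``$\sigma\ge1/2$ or $R\le3$'' cannot simply be deleted from Theorem~\ref{thm:unblocked}. Take $R=18$, $\sigma=1/3$, $F_r=1$ and $D_r=e^5/18$, so that $k=6$. Every job will demand equal amounts of all resources. Their combined unit price at load $w$ is $e^{5w}$.

Fix an integer $n\ge\max\{2,1/\varepsilon\}$ and take $T$ large.
\begin{itemize}
\item At each time $j\le n$, one job arrives with demand $h$ in slots $j,\dots,T$ and unit value $e^{5jh}$.
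\item At time $n+1$, there arrive $n+1$ jobs with demand $1/n$ in slots $n+1,\dots,T$. One has unit value $1$ and the others have unit value $e^{5nh}$.
\item At time $T$, one job arrives with demand $1/n$ in slot $T$ and unit value $e^5/18$.
\end{itemize}
Choose $h$ so that the first and third groups have total volume $T/3$. Then $nh\to1/3$ as $T\to\infty$, and so $e^{5nh}<e^5/18$ for large $T$.

Every job fits when it is decided, so the run is unblocked. The first and third groups are accepted. The second group is rejected, since none of its jobs has positive utility. Let $T\to\infty$ and then $n\to\infty$. Then $\ALG/T\to(e^{5/3}-1)/5$, while the second group offers welfare $e^{5/3}$ per slot. The ratio in the limit is at least
\[
\frac{5}{1-e^{-5/3}}>6.1>k.
\]
This instance also violates \eqref{eq:premise}, whose right-hand side is $6T$, because $\OPT/T\to e^{5/3}<6$.

\section{Conclusion}\label{sec:conclusion}

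For small demands and occupation $\sigma\ge1-1/k^2$, the ratio $k$ of the batch auction follows from a volume count and a revenue bound. On unblocked runs, one further inequality extends it to $\sigma\ge1/2$, and to every $\sigma$ when $R\le3$. For one resource type, the first bound is exact in the small-demand limit. Two questions remain: (i) the exact ratio for several resource types, and (ii) conditions on the arriving jobs that guarantee the occupation assumed in (A2).

\end{document}
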